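# Tight Pass–Memory Trade-offs for Deterministic Streaming *k*-Center in the Distance-Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCutchen and Khuller observed that a streaming algorithm for $k$-center clustering can save memory by spreading its guesses of the radius over several passes, and they asked whether the passes can be put to better use. We answer this question for approximation factor $2+\epsilon$ in general metric spaces, in the distance-oracle model, where memory is the number of stored points. For every fixed $p\ge2$ and all $k\ge 3\cdot2^p-1$, the memory needed by a deterministic $p$-pass algorithm is $\Theta(k\epsilon^{-1/p})$, which guess-checking attains. For the same $p$ and $k$, randomized algorithms need $\Omega((k^2/\epsilon)^{1/p})$ memory, which is tight for two passes. We also find how many extra centers it takes to escape the deterministic bound. For large $k$, it still holds when $(1+\gamma)k$ centers are allowed, for any fixed $\gamma<1/(2^p-1)$. At $\gamma=1/(2^p-1)$, factor exactly 2 is achievable with memory that depends only on $k$.

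**Keywords:** clustering, $k$-center, streaming, multiple passes, lower bounds.

## 1 Introduction

The $k$-center problem asks us to cover $n$ points of a metric space with $k$ balls of the smallest possible radius $r^*$. Two classical algorithms achieve a factor 2 approximation. Gonzalez [6] repeatedly adds the point farthest from the current centers. Hochbaum and Shmoys [9] guess a threshold $t$ and greedily select points that are more than $t$ apart. On a data stream, the first method spends a pass on each center. The second takes a single pass, but it must store up to $k$ points for each guess.

Charikar, Chekuri, Feder and Motwani [3] gave a one-pass factor 8 algorithm that stores $O(k)$ points. McCutchen and Khuller [10] and Guha [7] reduced the factor to $2+\epsilon$ by pursuing many guesses at once, storing $O(k\epsilon^{-1}\ln\epsilon^{-1})$ points. In their conclusions, McCutchen and Khuller note that further passes allow the guesses to be refined gradually, so that fewer are needed at a time. They leave open whether some other use of the passes reaches the same factor with less memory. There is reason to hope so: a pass can compute the exact radius of a solution, or a farthest point, and guess-checking uses neither.

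We study the question in the *distance-oracle model* [4,5,7]. An algorithm with memory $S$ holds at most $S$ input points at a time, including the one being read. It learns the distance between two points whenever it holds both, and it must hold its centers when it outputs them. It may keep any amount of other information and take any amount of time. Every pass presents the points in the same order. A randomized algorithm must succeed with probability at least $2/3$ on every input. Throughout, $p\ge2$ is the number of passes and $0<\epsilon\le2/3$.

Our main result is that guess-checking cannot be improved by a deterministic algorithm. For fixed $p$ and $k\ge3\cdot2^p-1$, every deterministic $(2+\epsilon)$-approximation needs $\Omega(k\epsilon^{-1/p})$ memory (Corollary 3.6), and guess-checking can be implemented in $O(k\epsilon^{-1/p})$ memory (Theorem 2.3). For the same $p$ and $k$, randomized algorithms need $\Omega((k^2/\epsilon)^{1/p})$ memory (Theorem 3.7). Thus randomization never improves the exponent of $\epsilon$, and with two passes it saves at most a constant factor.

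We then allow the algorithm $(1+\gamma)k$ centers, still comparing its radius with the optimum for $k$. For fixed $\gamma<1/(2^p-1)$ and large $k$, the deterministic bound remains $\Theta(k\epsilon^{-1/p})$. At $\gamma=1/(2^p-1)$, the dependence on $\epsilon$ disappears: factor exactly 2 is achievable with $(k+1)^{O(k)}$ memory (Theorem 4.3). With two passes, for example, the change occurs at $4k/3$ centers.

Our algorithms compete with an optimum whose centers are unrestricted. Our lower bounds hold even when the optimum must use input points as centers. All results therefore apply under either convention.

The closest earlier lower bounds are for one pass. Guha [7] showed that factors below 2 need linear space. He also gave lower bounds for factor $2+\epsilon$ when the algorithm must estimate the error of each of its clusters accurately. We require only the centers. Cohen-Addad, Schwiegelshohn and Sohler [4] and Giliberti, Hajiaghayi and Monemizadeh [5] proved lower bounds for sliding windows, where the difficulty comes from points expiring. We know of no published multi-pass lower bound for a factor above 2 that grows with $1/\epsilon$.

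Two ingredients of our proof are borrowed. Hiding a special point among look-alikes, and comparing the true execution with an unperturbed one, is the method of [5]. Presenting a tree from the leaves upward, so that a pass resolves only one level, is standard in tree pointer jumping and pass elimination [2,8]; bounds of this shape go back to Munro and Paterson [11]. Our task is to realize such a tree as a clustering instance in which the secret leaf determines the optimal radius, and in which *every* pass costs a deterministic algorithm a factor of $k$.

## 2 Spreading the Guesses over Passes

In this section, we give the upper bound that we will match. It is the scheme suggested in [10], with some care in the first pass to avoid a logarithmic factor.

For a threshold $t$, the *greedy set* $G_t$ is formed by scanning the stream and keeping each point that is more than $t$ away from all points kept before. If $G_t$ reaches $k+1$ points, two of them share an optimal cluster, so $t<2r^*$ and we *reject* $t$. Otherwise we *accept* $t$, and $G_t$ is a solution of radius at most $t$.

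**Algorithm 2.1 (Guess-checking).** Let $b=\lceil(2/\epsilon)^{1/p}\rceil$ and $\delta=1/b$.

1. In the first pass, consider all thresholds $(1+\delta)^i$ with $i\in\mathbb Z$. Call a threshold *active* if it exceeds every threshold rejected so far. Store the union of the active greedy sets, in stream order. (Each active $G_t$ can be recovered by scanning this union.)
2. If nothing was rejected, there are at most $k$ distinct points; output them. Otherwise let $t^-$ be the largest rejected threshold and let $t^+=(1+\delta)t^-$.
3. In each later pass, divide $[t^-,t^+]$ into $b$ equal parts and test the dividing thresholds. Replace the interval by a part whose lower end is rejected and whose upper end is accepted.

After $p$ passes, output $G_{t^+}$. □

**Lemma 2.2.** *The first pass stores $O(k/\delta)$ points.*

*Proof.* For active $t$, let $E_t=G_t\setminus G_{(1+\delta)t}$. For large $t$, the set $G_t$ contains only the first point, so every other stored point lies in some $E_t$.

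A point of $E_t$ is within $(1+\delta)t$ of an earlier input point, and hence within $3t$ of an earlier point of $G_t$. Join the points of $G_t$ that are within $3t$ of each other. At least $|E_t|$ vertices are not isolated. Two-color a spanning forest of the non-isolated vertices and delete the larger color class. At most $|G_t|-|E_t|/2$ points remain, and they cover the input read so far within $4t$.

Let $c=\lceil\log_{1+\delta}8\rceil$ and $t'=(1+\delta)^ct\ge8t$. A ball of radius $4t$ contains at most one point of $G_{t'}$, so $|E_t|\le2(|G_t|-|G_{t'}|)$. Summing over the active thresholds gives $c$ telescoping sums, each at most $2k$. □

**Theorem 2.3.** *Algorithm 2.1 is a deterministic $p$-pass $(2+\epsilon)$-approximation with $O(k\epsilon^{-1/p})$ memory.*

*Proof.* Every pass stores $O(kb)$ points. At the end, $t^+\le(1+b^{-p})t^-\le(2+\epsilon)r^*$. □

## 3 Lower Bounds

In this section, we construct instances on which nothing deterministic does better. We allow the algorithm $K\ge k$ centers from the start.

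The idea is easiest to see for one pass. Take a row of *leaves*, and put a large group of points of each of three colors at every leaf. Points of the same color are close, while the distance between different colors grows slowly from left to right. One leaf $s$ is secret. Everything to its left forms one cluster, and the three groups at $s$ form a second. The points to its right form three more, one per color, around *guard* points that arrive later. So five centers suffice.

Now hide in each group at $s$ one point that is far from everything to the right. An algorithm that has kept no point of leaf $s$ needs three centers for the hidden points and three for the guards, which is one too many. It can learn about $s$ from the guards, but by then the leaves have gone by.

To withstand another pass, we replace each leaf by a whole instance of this kind. The outer instance needs a new guard color for every color of the inner one, so the number of colors doubles. To gain the factor $k$, we use many copies of the construction and give up on any copy in which the algorithm has kept a useful point. Finally, *hub* points supply a center for the cluster on the left.

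### 3.1 The Instances

The parameters are positive integers $g\ge3$, $m$, $N$ and $B_1,\dots,B_p$, with $mg2^p\le K+1$. We choose them later. Write $[n]=\{1,\dots,n\}$.

A *node* is a string $u=u_1\cdots u_j$ with $0\le j\le p$ and $0\le u_i<B_i$. The $L=\prod_jB_j$ nodes of length $p$ are the *leaves*, which we identify with $0,\dots,L-1$ in lexicographic order. Let $h(u)$ be one more than the largest leaf extending $u$, and let
$$\rho(t)=1+\frac{t}{2L}.$$

A *color* is a triple $c=(i,a,J)$ with $i\in[m]$, $a\in[g]$ and $J\subseteq[p]$. It belongs to *copy* $i$, and its *depth* is $\min(J\cup\{p+1\})-1$. If $1\le j\le\operatorname{depth}(c)$, then $c+j$ denotes the color $(i,a,J\cup\{j\})$, which has depth $j-1$. This is the color that guards $c$ at level $j$.

**Construction 3.1 (Hard instances).** There are three kinds of points.

- An *ordinary* point $(c,u,\tau)$ has a color $c$, a node $u$ of length $\operatorname{depth}(c)$, and a *tag* $\tau\in[N]^p$. It inherits the copy and depth of $c$.
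- A *hub* $(\ell,\tau)$ has a leaf $\ell$ and a tag $\tau\in[N]^p$.
- There are $K+1-mg2^p$ *padding* points.

All possible ordinary points and hubs are present. Points that differ only in their tags form a *group*, and the padding points form one more group.

*Order.* Each group is contiguous in the stream, and the groups are arranged in *layers*. First come the ordinary points of depth $p$, in $g$ layers, one for each value of $a$. Next comes one layer for each depth $p-1,\dots,0$, in that order. Within each of these layers, nodes appear in increasing lexicographic order. Then comes the layer of hubs, in *decreasing* order of leaves, and finally the padding.

*Default distances.* Distinct points have the following distances unless a rule below changes them.

| Pair | Distance |
|---|---|
| ordinary, same group | $1$ |
| ordinary, same color, different nodes | $2$ |
| ordinary, different colors, at nodes $u,u'$ | $2\rho(\max(h(u),h(u')))$ |
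| a hub and an ordinary point at node $u$ | $2\rho(h(u))$ |
| hubs at leaves $\ell,\ell'$ | $\rho(\min(\ell,\ell'))$ |
| a padding point and any other point | $3$ |

*The secret.* The secret consists of a leaf $s=s_1\cdots s_p$, sets of copies $[m]=F_0\supseteq F_1\supseteq\dots\supseteq F_p$, a tag $\sigma^i$ for each copy $i$, and a tag $\sigma^0$ for the hubs. For $0\le j\le p$:

- a point is *$j$-tagged* if the first $j$ symbols of its tag agree with the corresponding secret tag;
- an ordinary point is *$j$-live* if its copy is in $F_j$ and its node begins with $s_1\cdots s_j$;
- a hub is *$j$-marked* if it is $j$-tagged and its leaf begins with $s_1\cdots s_j$.

Consider an ordinary point at node $u$, of depth at least $j$, that is $(j-1)$-live but not $j$-live. We call it *idle at stage $j$* if its copy is not in $F_j$. Otherwise it is *left at stage $j$* if $u_j<s_j$, and *right at stage $j$* if $u_j>s_j$. A point receives such a label at no more than one stage, and all points of a group receive the same label.

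*Changes.* Stage $j\in[p]$ makes the following changes.

- **R1.** A point of color $c$ that is right at stage $j$ is at distance 1 from the points of color $c+j$ at node $s_1\cdots s_{j-1}$ (its guards).
- **R2.** A point of color $c$ that is right at stage $j$ is at distance 3 from the $j$-live, $j$-tagged points of color $c$.
- **R3.** If color $c$ has points that are idle at stage $j$, take the earliest group of them. Its $j$-tagged points are at distance 1 from all other idle points of color $c$.
- **R4.** A $j$-marked hub at leaf $\ell$ is at distance $\rho(\ell)$ from every point that is left at stage $j$, and from every hub that is $(j-1)$-marked but not $j$-marked.
- **R5.** If $j=p$, any two $p$-live points of the same copy are at distance 1. □

No pair falls under two rules, or under the same rule at two stages. The changes of stage $j$ depend only on $s_1,\dots,s_j$, on $F_1,\dots,F_j$, and on the first $j$ symbols of the secret tags. The points and their order do not depend on the secret.

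**Lemma 3.2.** *The distances form a metric, and $K+2-(g-1)|F_p|$ input points cover the input within radius $\rho(s)$.*

*Proof.* We partition the points into clusters. Each padding point is a cluster. The cluster $V_0$ consists of the hubs and the left points. By R4, the hub $(s,\sigma^0)$ is at distance $\rho(s)$ from all its other members.

For each color $c$, the cluster $V_c$ contains the points of color $c$ that are neither left nor right. If $c=c'+j$, it also contains the points of color $c'$ that are right at stage $j$. There are two cases.

- The copy of $c$ lies in $F_{\operatorname{depth}(c)}$. Then $V_c$ consists of one group of color $c$, at a prefix of $s$, and any right points that this group guards. By R1, any member of the group covers $V_c$ within distance 1.
- Otherwise, $V_c$ consists of the idle points of color $c$, and R3 provides a point that covers it within distance 1.

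In both cases, all distances within $V_c$ are 1 or 2. For each copy in $F_p$, we unite the $g$ clusters of its depth-$p$ colors. By R5, all distances in the union are 1. The total number of clusters is $1+(K+1)-(g-1)|F_p|$, as claimed.

It remains to show that $d(x,z)\le d(x,y)+d(y,z)$ for distinct $x,y,z$. All distances lie in $[1,3]$, so we may assume that $d(x,y)<2$, $d(y,z)<2$ and $d(x,z)>2$. Distances below 2 occur only inside clusters, and only $V_0$ can have diameter above 2. So all three points lie in $V_0$. Also, $x$ and $z$ are neither both hubs nor in the same group.

Suppose $y$ is a left point. Only hubs and members of its group are at distance less than 2 from it. Hence one of $x,z$ is a hub and the other is in the group of $y$. Rule R4 treats all members of that group alike, so $d(x,z)<2$, a contradiction.

So $y$ is a hub, say at leaf $\ell$, and we may assume that $z$ is left at some stage $j$. Then $y$ is $j$-marked and $d(y,z)=\rho(\ell)$. The node $u$ of $z$ satisfies $h(u)\le\ell$, since $\ell$ begins with $s_1\cdots s_j$.

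If $x$ is a left point, the same reasoning applies to it, so $d(x,y)=\rho(\ell)$ and $d(x,z)\le2\rho(\ell)$. If $x$ is a hub, it is not $j$-marked, because $d(x,z)>2$. Rule R4, at the first stage where $x$ is not marked, gives $d(x,y)=\rho(\ell)$, and again $d(x,z)=2\rho(h(u))\le2\rho(\ell)$. □

**Lemma 3.3.** *A set of at most $K$ centers that contains no $p$-live point has radius at least $2\rho(s+1)$.*

*Proof.* For a color $c$ of copy $i$, let $w_c$ be the point of color $c$ whose node is a prefix of $s$ and whose tag is $\sigma^i$. It is neither left nor right, and its node $u$ has $h(u)\ge s+1$. The points $w_c$ and the padding points are $K+1$ *witnesses*. Call two points *close* if their distance is less than $2\rho(s+1)$, which is at most 3. It suffices to show that a point $y$ that is not $p$-live is close to at most one witness.

A padding point is close only to itself, and a hub is close to no witness. Let $y$ be ordinary, of color $c$. Under the default distances, the only witness close to $y$ is $w_c$. Only R1 and R5 change distances between different colors, and R5 does not apply to $y$. If R1 brings $y$ close to a witness, then $y$ is right at some stage $j$ and the witness is $w_{c+j}$. In that case $w_c$ is $j$-live and $j$-tagged, so $d(y,w_c)=3$ by R2. □

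We will always choose $L\le2/(3\epsilon)$. Since $\rho(s)<3/2$, this gives
$$2\rho(s+1)=2\rho(s)+1/L>(2+\epsilon)\rho(s).$$
The two lemmas therefore have the following consequence.

> $(*)$ If $(g-1)|F_p|\ge K-k+2$, then every $(2+\epsilon)$-approximate solution with at most $K$ centers contains a $p$-live point.

### 3.2 Keeping the Secret

Let $t_j$ be the moment in pass $j$ just before the layer of depth $j-1$. We would like the algorithm to notice nothing of stage $j$ until time $t_j$.

The *checkpoints* of pass $j$ are its beginning and the ends of its layers up to $t_j$. There are at most $q=p+g$ of them. For a given execution and secret, we define two conditions.

- $A(i,j)$: no $j$-live point of copy $i$ is held at a checkpoint of pass $j$.
- $T(i,j)$: no $j$-tagged point of copy $i$ (no $j$-tagged hub, if $i=0$) is held at the end of a group, at any time up to and including $t_j$.

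Two points *meet* if they are held at the same time. The next lemma uses only the order of the stream, so it applies whatever distances the algorithm has been told.

**Lemma 3.4.** *Let $j\in[p]$.*

*(a) If $T(i,j)$ holds and $A(i,j')$ holds for all $j'<j$, then no pair of copy $i$ whose distance is changed by R1, R2 or R3 at stage $j$ meets before $t_j$.*

*(b) If $T(0,j')$ holds for all $j'\le j$ and $A(i,j')$ holds for all $i\in F_j$ and $j'<j$, then no pair whose distance is changed by R4 at stage $j$ meets before $t_j$.*

*(c) If $A(i,j')$ holds for all $j'\le p$, then no pair of copy $i$ whose distance is changed by R5 ever meets, and no $p$-live point of copy $i$ is output.*

*Proof.* A $j'$-live point has depth at least $j'$, so in pass $j'$ it arrives before $t_{j'}$. Under $A(i,j')$, it is therefore held in that pass only during its own layer. It is also live for every smaller index. This gives the following observation.

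> If $A(i,1),\dots,A(i,j')$ hold, then in each of the first $j'$ passes, a $j'$-live point of copy $i$ is held only during its own layer, and is not held at the end of the pass.

(a) The two points of an R1 pair are $(j-1)$-live and lie in different layers, so they do not meet in the first $j-1$ passes. The guard is not carried into pass $j$, and in that pass it arrives after $t_j$.

A pair changed by R2 or R3 consists of a $j$-tagged point $x$ and a $(j-1)$-live point $y$ in a later group. Before $t_j$, the point $x$ is held only during its own group. To meet it, $y$ would have to be carried over from the previous pass, which the observation excludes.

(b) Let $x$ be the $j$-marked hub of the pair and $y$ the other point. Before $t_j$, the hub $x$ is held only during its own group, and only in the first $j-1$ passes. If $y$ is left at stage $j$, it is $(j-1)$-live and its copy is in $F_j$, so it is not held at those times.

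If $y$ is a hub, then R4 differs from the default only when $y$ has a smaller leaf than $x$, and so lies in a later group. It would have to be held at the end of one of the first $j-2$ passes. Since $y$ is $(j-1)$-tagged, $T(0,j-1)$ forbids this.

(c) Two $p$-live points of copy $i$ either share a group, in which case R5 agrees with the default, or lie in different layers. Apply the observation with $j'=p$. □

We use the lemma through a *simulated run*. It begins by reporting the default distances, and it adopts the changes of stage $j$ at time $t_j$. If, for every $j$, no pair changed at stage $j$ meets before $t_j$, then every reported distance is correct. The simulated run is then the true run on the instance. So that the simulation is always defined, we let the algorithm discard all points if it is ever told distances consistent with no metric.

Let $\Gamma$ be the number of groups, which does not depend on $N$. For an algorithm with memory $S$, we take $N=6p^2\Gamma S$. Over an entire run, at most $p\Gamma S$ points are held at ends of groups.

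### 3.3 Deterministic Algorithms

**Theorem 3.5.** *Let $g\ge3$, and suppose that*
$$m=\left\lfloor\frac{K+1}{g2^p}\right\rfloor\quad\text{and}\quad f=\left\lceil\frac{K-k+2}{g-1}\right\rceil$$
*satisfy $m\ge f$. A deterministic $p$-pass algorithm that outputs at most $K$ centers, with radius at most $2+\epsilon$ times the optimum for $k$ centers, has memory*
$$S\ge\frac{m-f+1}{p(p+g)}\left\lfloor\Big(\frac{2}{3\epsilon}\Big)^{1/p}\right\rfloor .$$

*Proof.* Let every $B_j$ equal $B=\lfloor(2/(3\epsilon))^{1/p}\rfloor$, and suppose that $pqS/B<m-f+1$. We carry out the simulated run, choosing the data for stage $j$ at time $t_j$.

At most $qS$ ordinary points were held at the checkpoints of pass $j$. Choose $s_j$ so that at most $qS/B$ of them have a node whose $j$th digit is $s_j$. Obtain $F_j$ from $F_{j-1}$ by removing the copies of those points. Then $A(i,j)$ holds for every $i$.

Since $N>p\Gamma S$, some symbol is not the $j$th tag symbol of any point held so far at the end of a group. Make it the $j$th symbol of every secret tag. Then $T(i,j)$ holds for every $i$, including $i=0$.

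By Lemma 3.4, the simulated run is the true run on the resulting instance, and it outputs no $p$-live point. But $|F_p|\ge m-pqS/B>f-1$, so $(g-1)|F_p|\ge K-k+2$. This contradicts $(*)$. □

**Corollary 3.6.** *Fix $p$. The memory needed by a deterministic $p$-pass $(2+\epsilon)$-approximation is $\Theta(k\epsilon^{-1/p})$ in each of these cases:*

*(a) it outputs at most $k$ centers, and $k\ge3\cdot2^p-1$;*

*(b) it outputs at most $(1+\gamma)k$ centers for a fixed $0\le\gamma<1/(2^p-1)$, and $k$ is sufficiently large in terms of $p$ and $\gamma$.*

*Proof.* The upper bounds follow from Theorem 2.3. For (a), take $g=3$. Then $f=1$ and $m=\lfloor(k+1)/(3\cdot2^p)\rfloor\ge1$, so $m=\Omega(k)$.

For (b), let $K=\lfloor(1+\gamma)k\rfloor$ and $\mu=\gamma/(1+\gamma)$. Then $K-k\le\mu K$ and $\mu<2^{-p}$. Choose a constant $g\ge3$ with $\mu/(g-1)<1/(g2^p)$. We obtain
$$m-f+1\ge K\Big(\frac1{g2^p}-\frac{\mu}{g-1}\Big)-O(1)=\Omega(k).\qquad\square$$

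When $S$ is below these bounds, $\Gamma$ and $N$ are polynomial in $k/\epsilon$. The hard instances then have $(k/\epsilon)^{O(p)}$ points, and all their distances lie between 1 and 3.

### 3.4 Randomized Algorithms

Against a randomized algorithm, the secret must be chosen in advance, so we cannot remove the copies in which the algorithm was lucky. Instead we let a single random copy survive the last stage. This forces the algorithm to divide its memory among all copies in each of the last two passes.

**Theorem 3.7.** *Let $k\ge3\cdot2^p-1$ and $m=\lfloor(k+1)/(3\cdot2^p)\rfloor$. A randomized $p$-pass $(2+\epsilon)$-approximation that outputs at most $k$ centers has memory*
$$S\ge\frac1{4p(p+3)}\Big(\frac{2m^2}{3\epsilon}\Big)^{1/p}.$$
*In particular, for two passes and $k\ge11$, the memory needed is $\Theta(k\epsilon^{-1/2})$ with or without randomization.*

*Proof.* Let $\beta=(2m^2/(3\epsilon))^{1/p}$. An input of $k$ distinct points shows that $S\ge k\ge m$, so we may assume that $\beta\ge m$. Take $K=k$ and $g=3$, and let
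$$B_1=\dots=B_{p-2}=\lfloor\beta\rfloor,\qquad B_{p-1}=B_p=\lfloor\beta/m\rfloor .$$
Then $L\le2/(3\epsilon)$. Let $F_1=\dots=F_{p-1}=[m]$ and $F_p=\{i^*\}$. Choose $i^*$, $s$ and the secret tags uniformly and independently. By averaging, we can fix the algorithm's coins so that it succeeds with probability at least $2/3$ over the secret.

We make one addition to the simulated run. At time $t_{p-1}$, call copy $i$ *exposed* if $A(i,p-1)$ has failed. For each exposed copy, we immediately adopt the changes that R3 would make at stage $p$ if that copy were not in $F_p$. These depend only on $s_1,\dots,s_{p-1}$ and on the secret tag of that copy.

Thus the simulated run up to $t_j$ is determined by $s_1,\dots,s_{j-1}$, by the first $j-1$ symbols of the secret tags and, when $j=p$, by the last tag symbols of the exposed copies. In particular, it is independent of $(i^*,s_j)$. Consider the following bad events.

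1. For some $j\le p-2$ and some $i$, condition $A(i,j)$ fails. This requires $s_j$ to match one of at most $qS$ points, so for each $j$ the probability is at most $qS/B_j\le2qS/\beta$.
2. For some $j\in\{p-1,p\}$, condition $A(i^*,j)$ fails. Now both $i^*$ and $s_j$ must match, so for each $j$ the probability is at most $qS/(mB_j)\le2qS/\beta$.
3. Some $T(i,j)$ fails, other than $T(i,p)$ for an exposed copy $i$. Given the data that determine the run up to $t_j$, the relevant $j$th tag symbols are still uniform. The total probability is at most $p\cdot p\Gamma S/N=1/6$.

Suppose that no bad event occurs. Then $i^*$ is not exposed. Lemma 3.4 applies to every change of the stages before $p$, and to every change of stage $p$ except those made by R3 in exposed copies.

These remaining changes are part of the true instance, and the simulation reports them correctly from $t_{p-1}$ onward. We check that their pairs do not meet earlier. Such a pair consists of a $(p-1)$-tagged point $x$ and a $(p-2)$-live point $y$ in a later group. By $T(i,p-1)$, the point $x$ is held before $t_{p-1}$ only during its own group. By $A(i,1),\dots,A(i,p-2)$, the point $y$ is not carried into any of the first $p-1$ passes. So they do not meet before $t_{p-1}$.

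Hence the simulated run is the true run. By Lemma 3.4(c) it outputs no $p$-live point, and by $(*)$ it fails. It follows that $2/3\le2pqS/\beta+1/6$, which gives $S\ge\beta/(4pq)$ with $q=p+3$. □

## 4 Clustering with Extra Centers

In this section, we show that the constant $1/(2^p-1)$ in Corollary 3.6 is the right one. Like Gonzalez's algorithm, ours grows a set $C$ of well-separated points. In one pass it finds a radius $\lambda$, at most $2x$ points that complete $C$ to a solution of radius $\lambda$, and $x+1$ points that extend $C$ with separation $\lambda$.

To find $\lambda$ exactly, we handle all thresholds at once. We keep only a few greedy sets and prune them by comparing their sizes, in the spirit of smooth histograms [1] and of the scans in [5]. Our list is indexed by threshold, whereas those are indexed by starting time. For a threshold between two retained ones, the lower greedy set supplies coverage and the upper one supplies separation.

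Fix a nonempty set $C$ and an integer $x\ge-1$. A pair of point sets $(Y,Z)$ is a *$t$-certificate* for a sequence of points if the points of $Y$ are more than $t$ away from $C$ and from each other, and one of the following holds:

- $|Y|=x+1$, in which case the certificate is *full*; or
- $|Z|\le|Y|\le x$, and $C\cup Y\cup Z$ covers the sequence within distance $t$.

**Algorithm 4.1 (The structure $D(C,x)$).** If $x=-1$, the structure stores nothing and reports $(\emptyset,\emptyset)$ for every $t$.

Otherwise it keeps thresholds $0=\theta_0<\dots<\theta_r$, where $\theta_r$ is the largest distance from $C$ of a point received so far (initially $r=0$). For each $i$ it keeps a set $H_i$. This is the greedy set of all points received, at threshold $\theta_i$, with $C$ treated as already chosen. It excludes $C$ and stops growing at $x+1$ points.

Each *gap* $[\theta_i,\theta_{i+1})$ has a fixed pair of sets and a child structure. To *reset* a gap to $(Y,Z)$ means to record the current contents of these sets and start a new child $D(C\cup Y,x-|Y|)$, which receives all later points. When a point $y$ arrives:

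1. Give $y$ to every greedy set and every child.
2. If $d(y,C)>\theta_r$, append the threshold $d(y,C)$ with an empty greedy set, and reset the new gap to $(\{y\},\emptyset)$.
3. While $|H_i|\le|H_{i+2}|$ for some $i$, delete $\theta_{i+1}$ and its greedy set, merge the two adjacent gaps, and reset the merged gap to $(H_{i+2},H_i)$.

For $t\ge\theta_r$, report $(\emptyset,\emptyset)$. For $t$ in a gap with pair $(Y,Z)$, report $(Y\cup Y',Z\cup Z')$, where $(Y',Z')$ is the child's report for $t$. □

**Lemma 4.2.** *For every $t\ge0$, the report is a $t$-certificate for the points received. It is constant on each of finitely many intervals $[a,b)$ that partition $[0,\infty)$. Besides $C$, the structure stores $(x+2)^{O(x+2)}$ points.*

*Proof.* We use induction on $x$; the case $x=-1$ is immediate. For $i<r$, some point is farther than $\theta_i$ from $C$, so $H_i\neq\emptyset$. Hence every reset has $1\le|Y|\le x+1$, and the child has a smaller parameter.

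At the moment of a reset, the new pair is a $t$-certificate for every $t$ in the gap. In step 2, this holds because $y$ is farther than $t$ from $C$ and no earlier point is. In step 3, the separation of $H_{i+2}$ exceeds $\theta_{i+2}>t$. If this pair is not full, then $|H_i|\le|H_{i+2}|\le x$. So $H_i$ has not stopped growing, and $C\cup H_i$ covers all points received within $\theta_i\le t$.

The child's certificate handles the later points, and $Y'$ is separated from $C\cup Y$. If either certificate is full, then $|Y\cup Y'|=x+1$. Otherwise the two covers combine and the size inequalities add. For $t\ge\theta_r$, the set $C$ alone is a cover. The statement about intervals follows by intersecting each gap with the intervals of its child.

After step 3, we have $x+1\ge|H_0|>|H_2|>|H_4|>\cdots$, so $r\le2x+3$. The structure therefore never has more than $2x+4$ children, and it stores $O((x+2)^2)$ points of its own. The recursion has depth at most $x+1$, which gives the memory bound. □

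**Theorem 4.3.** *There is a deterministic $p$-pass algorithm with $(k+1)^{O(k)}$ memory that outputs at most $K=k+\lfloor k/(2^p-1)\rfloor$ centers with radius at most $2r^*$, where $r^*$ is the optimum for $k$ centers.*

*Proof.* Start with $C$ consisting of the first input point. In each pass, run $D(C,x)$ with $x=\lfloor(K-|C|)/2\rfloor$. At the end of the pass, let $\lambda$ be the left endpoint of the first interval whose certificate $(Y,Z)$ is not full. Such an interval exists, since the last one qualifies. Then $C\cup Y\cup Z$ has at most $|C|+2x\le K$ points and radius at most $\lambda$. If $\lambda=0$, output it. Otherwise record it as a candidate.

When $\lambda>0$, the preceding interval has a full certificate. Its $x+1$ points are at distance at least $\lambda$ from $C$ and from each other. Add them to $C$. Once $|C|>k$, stop and output the candidate with the smallest $\lambda$; only this candidate needs to be kept. The points of $C$ are pairwise at least this far apart, and two of them share an optimal cluster, so the radius is at most $2r^*$.

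To count passes, let $\Delta=K+1-|C|$, which is initially $K$. A pass decreases $\Delta$ by $\lfloor(\Delta-1)/2\rfloor+1$, leaving $\lfloor\Delta/2\rfloor$. Write $e=K-k$. We have $k<(e+1)(2^p-1)$, so $K<(e+1)2^p$. Thus within $p$ passes we reach $\Delta\le e$, that is, $|C|>k$. □

For $k<2^p-1$, this algorithm uses no extra center. So the lower bounds of Section 3 do need a hypothesis that $k$ is exponentially large in $p$.

## 5 Conclusions

For a fixed number of passes and large $k$, testing guesses in parallel is an optimal deterministic way to reach factor $2+\epsilon$, up to a constant factor in memory. The lower bounds for this factor also hold for clustering with $z$ outliers, or with at least $b$ points per cluster, since we can repeat every point $\max(z+1,b)$ times. They say nothing about the larger factors $4+\epsilon$ and $6+\epsilon$ obtained for those problems in [10].

Our lower bounds count stored points in the distance-oracle model, and their constants deteriorate exponentially with $p$. We have not proved bounds on the number of bits needed in an explicitly given metric space. For randomized algorithms with three or more passes, the exponent of $\epsilon$ is settled, but the factor depending on $k$ lies between $k^{2/p}$ and $k$. Closing this gap is the main open problem. Another is to achieve the guarantee of Theorem 4.3 with memory polynomial in $k$.
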